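# Weak sharp minima and global error bounds for convex functions in Banach spaces: short proofs by Lipschitz envelopes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A convex function has weak sharp minima, in the sense of Burke and Ferris [4], when it grows at least linearly with the distance to its set of minimizers. The basic theorem of Zălinescu's paper [20, Th. 2.1] gives nine equivalent forms of this property for proper lower semicontinuous (lsc) convex functions on reflexive Banach spaces. The other two theorems of that paper concern asymptotically well-behaved functions and global error bounds.

The difficult step is to obtain linear growth from a lower bound on the norms of subgradients. In [20] it is quoted from Cornejo, Jourani and Zălinescu [5]. The shortest route known to us applies Ekeland's principle [9] and then converts the resulting slope estimate into a subgradient; see Azé and Corvellec [2] and Ioffe [12, Th. 7.2]. The recent primal proofs [19, Th. 3.1] and [10, Th. 3.1] also invoke that principle.

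We give a direct proof in which one object, the Lipschitz envelope, does both jobs. A telescoping sum shows that the envelope is determined by the points where it touches the function, and at such points its subgradients are subgradients of the function. The first fact is a form of Ekeland's principle, but we prove it without the usual ordering, nested closed sets and diameter estimates. No sum rule, conjugate calculus or multiplier rule is needed.

Section 2 proves [20, Th. 2.1]. One implication printed there for all normed spaces is false in that generality. We give a counterexample, and prove that implication when nearest points exist, which covers reflexive spaces. Sections 3 and 4 deduce the other two theorems of [20] from the same lemma, with completeness in place of reflexivity.

Let $X$ be a real normed space, and let $\Gamma(X)$ be the set of proper lsc convex functions on $X$. The closed and open unit balls of $X^*$ are $U_{X^*}$ and $B_{X^*}$. We write $f^*$, $\partial f$ and $f'(x,u)$ for the conjugate, subdifferential and one-sided directional derivative, and $[f\le t]$, $[f=t]$ for level sets. For a convex set $C$, its indicator function is $\iota_C$, its distance function is $d_C=d(\cdot,C)$, and $P_C(x)$ is the set of its points nearest to $x$. For $y\in C$, the closure of $\operatorname{cone}(C-y):=\mathbb R_+(C-y)$ is $\mathcal C(C,y)$, and $N(C,y)$ is the set of $x^*\in X^*$ that are nonpositive on $C-y$. The duality mapping is
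$$F(u):=\{u^*\in X^*\mid \langle u,u^*\rangle=\|u\|^2=\|u^*\|^2\},$$
and $F^{-1}(A):=\{u\mid F(u)\cap A\ne\emptyset\}$. We put $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

Besides elementary convexity, we use three textbook facts.

- **(A)** A $\beta$-Lipschitz convex function $X\to\mathbb R$ has at every point a subgradient of norm at most $\beta$ (Hahn–Banach).
- **(B)** For $f\in\Gamma(X)$ and $x\in X$, one has $x\in\partial f^*(x^*)$ if and only if $x^*\in\partial f(x)$.
- **(C)** In a reflexive space, every point has a nearest point in each nonempty closed convex set.

For a nonempty convex set $C$, fact (A) applied to $d_C$ gives
$$\forall x\in X\ \ \exists p\in U_{X^*}\ \ \forall y\in C:\quad \langle x-y,p\rangle\ge d_C(x).\tag{1}$$

For a proper function $h$ and $\beta>0$, the Pasch–Hausdorff *envelope* and its *contact set* are
$$h_\beta(x):=\inf_{w\in X}\big(h(w)+\beta\|x-w\|\big),\qquad K_\beta(h):=\{z\mid h_\beta(z)=h(z)\}.$$
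Clearly $h_\beta\le h$ and $h_\beta<\infty$. If $h_\beta$ is finite at one point, it is $\beta$-Lipschitz by the triangle inequality, and it is convex when $h$ is. At a contact point every subgradient of $h_\beta$ is a subgradient of $h$. Hence (A) gives, for $f\in\Gamma(X)$,
$$z\in K_\beta(f)\ \Longrightarrow\ d(0,\partial f(z))\le\beta.\tag{2}$$

## 2 Weak sharp minima

The conditions below are numbered as in [20].

**Theorem 2.1** Let $f\in\Gamma(X)$, $S:=\operatorname{argmin}f\neq\emptyset$ and $\alpha>0$. Consider the conditions

(i) $f(x)\ge\inf f+\alpha d_S(x)$ for all $x\in X$;

(ii) $f^*(x^*)=f^*(0)+\iota_S^*(x^*)$ for all $x^*\in\alpha U_{X^*}$;

(iii) $\langle x-\bar x,x^*\rangle\ge\alpha d_S(x)$ for all $\bar x\in S$, $x\in X$, $x^*\in\partial f(x)$;

(iv) $d(0,\partial f(X\setminus S))\ge\alpha$;

(v) $\partial f^*(x^*)\subset S$ for all $x^*\in\alpha B_{X^*}$, the subdifferential being taken in $X$;

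(vi) $f'(\bar x,x-\bar x)\ge\alpha d_S(x)$ for all $x\in X$, $\bar x\in P_S(x)$;

(vii) $f'(\bar x,u)\ge\alpha\|u\|$ for all $\bar x\in S$, $u\in F^{-1}(N(S,\bar x))$;

(viii) $f'(\bar x,u)\ge\alpha\|u\|$ for all $\bar x\in S$, $u\in F^{-1}(N(S,\bar x))\cap\operatorname{cone}(\operatorname{dom}f-\bar x)$;

(ix) $f'(\bar x,u)\ge\alpha\, d(u,\mathcal C(S,\bar x))$ for all $\bar x\in S$, $u\in X$.

In every normed space,
$$\text{(i)}\Leftrightarrow\text{(ii)}\Rightarrow\text{(iii)}\Rightarrow\text{(iv)}\Leftrightarrow\text{(v)},\qquad \text{(i)}\Rightarrow\text{(ix)}\Rightarrow\text{(vi)}\Leftrightarrow\text{(vii)}\Leftrightarrow\text{(viii)}.$$
If $X$ is complete, then (v) ⇒ (i). If $P_S(x)\ne\emptyset$ for all $x$, then (vi) ⇒ (i). In particular, the nine conditions are equivalent in a reflexive Banach space.

Completeness enters through the following lemma.

**Lemma 2.2** Let $X$ be a Banach space, let $h:X\to[0,\infty]$ be proper and lsc, and let $\beta>0$. Then
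$$h_\beta(x)=\inf_{z\in K_\beta(h)}\big(h(z)+\beta\|x-z\|\big)\qquad\forall x\in X.$$
In particular, $K_\beta(h)\neq\emptyset$.

*Proof.* Let $\varepsilon>0$ and $x_0:=x$. By the definition of $h_\beta$, we can choose successively points with
$$h(x_{n+1})+\beta\|x_{n+1}-x_n\|\le h_\beta(x_n)+2^{-n-1}\varepsilon.\tag{3}$$
Since $h_\beta\le h$, these inequalities telescope to
$$h(x_N)+\beta\sum_{n<N}\|x_{n+1}-x_n\|\le h_\beta(x)+\varepsilon\qquad(N\ge1).\tag{4}$$
As $h\ge0$, the sequence $(x_n)$ has finite length, so it converges to some $z$. Now $h$ is lsc and $h_\beta$ is continuous. Thus (3) gives $h(z)\le h_\beta(z)$, that is, $z\in K_\beta(h)$, while (4) gives $h(z)+\beta\|x-z\|\le h_\beta(x)+\varepsilon$. □

*Proof of Theorem 2.1.* Subtracting a constant, we assume that $\inf f=0$, so that $f^*(0)=0$.

(iv) ⇒ (i) for complete $X$. Let $0<\beta<\alpha$. By (2) and (iv), $K_\beta(f)\subset S$. The lemma gives $f\ge f_\beta\ge\beta d_S$. Let $\beta\uparrow\alpha$.

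(i) ⇔ (ii). Since $f\le\iota_S$, we always have $f^*\ge\iota_S^*$. So (ii) says that
$$f(x)\ge\langle x,x^*\rangle-\iota_S^*(x^*)=\inf_{y\in S}\langle x-y,x^*\rangle\qquad\forall x\in X,\ \forall x^*\in\alpha U_{X^*}.$$
The right side is at most $\alpha d_S(x)$, and it has this value for $x^*=\alpha p$ with $p$ as in (1).

(i) ⇒ (iii). We have $\langle x-\bar x,x^*\rangle\ge f(x)-f(\bar x)\ge\alpha d_S(x)$.

(iii) ⇒ (iv). Taking the infimum over $\bar x$ gives $\|x^*\|d_S(x)\ge\alpha d_S(x)$, and $d_S>0$ outside the closed set $S$.

(iv) ⇔ (v). By (B), both say that $x^*\in\partial f(x)$ and $\|x^*\|<\alpha$ force $x\in S$.

(i) ⇒ (ix). For $s>0$,
$$s^{-1}f(\bar x+su)\ge\alpha\, d\big(u,s^{-1}(S-\bar x)\big)\ge\alpha\, d(u,\mathcal C(S,\bar x)).$$

(ix) ⇒ (vi) ⇔ (vii). We claim that, for $\bar x\in S$ and $u\in X$,
$$u\in F^{-1}(N(S,\bar x))\iff d(u,\mathcal C(S,\bar x))=\|u\|\iff\bar x\in P_S(\bar x+u).\tag{5}$$
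All three properties hold for $u=0$, so let $u\neq0$. If $u^*\in F(u)\cap N(S,\bar x)$ and $v\in\mathcal C(S,\bar x)$, then $\|u\|^2\le\langle u-v,u^*\rangle\le\|u-v\|\,\|u\|$. So the first property implies the second. The second implies the third because $S-\bar x\subset\mathcal C(S,\bar x)$. Given the third, (1) provides $p\in U_{X^*}$ with $\langle\bar x+u-y,p\rangle\ge\|u\|$ for all $y\in S$. The choice $y=\bar x$ forces $\langle u,p\rangle=\|u\|$, and then $\|u\|p\in F(u)\cap N(S,\bar x)$. This proves (5). With $x=\bar x+u$, it shows that (vi) and (vii) are the same special case of (ix).

(vii) ⇔ (viii). Outside $\operatorname{cone}(\operatorname{dom}f-\bar x)$ we have $f'(\bar x,\cdot)=\infty$.

(vi) ⇒ (i) when nearest points exist. For $\bar x\in P_S(x)$ we have $f(x)\ge f'(\bar x,x-\bar x)\ge\alpha d_S(x)$. By (C), this applies in reflexive spaces. □

**Remark 2.1** Theorem 2.1 contains every assertion of [20, Th. 2.1] except the unrestricted implication (vi) ⇒ (ix), which fails even in Banach spaces. On $X=c_0$ let $\varphi(x):=\sum_{n\ge1}2^{-n}x_n$ and $f:=\varphi^2$. Then $S=\ker\varphi$ and $d_S=|\varphi|$, while $|\varphi(u)|<\|u\|$ for $u\ne0$. So no point outside $S$ has a nearest point in $S$, and (vi) holds for every $\alpha$. But $f'(0,\cdot)=0$ and $\mathcal C(S,0)=S\neq X$, so (ix) fails.

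The equivalence of (i), (vi) and (ix) goes back to [4] in finite dimensions; see Burke and Deng [3] for normed spaces. The link between contact points of the envelope and small subgradients is classical; see Hiriart-Urruty [11]. The iteration (3) is modelled on the proximal method with summable errors of Rockafellar [18], with the norm in place of its square. Exact proximal points are used to produce Ekeland points in [8].

## 3 Asymptotically well-behaved convex functions

Following Auslender and Crouzeix [1], let $\mathcal F$ consist of those $f\in\Gamma(X)$ for which $d(0,\partial f(x_n))\to0$ implies $f(x_n)\to\inf f$. For real $t$ with $[f\le t]\neq\emptyset$, put
$$r_f(t):=\inf_{f(x)=t}d(0,\partial f(x)),\qquad l_f(t):=\inf_{t<f(x)<\infty}\frac{f(x)-t}{d(x,[f\le t])}.$$
For reflexive spaces, the equivalences below are [20, Th. 3.8].

**Theorem 3.1** Let $X$ be a Banach space and $f\in\Gamma(X)$. Then $r_f(t)\le l_f(t)$ whenever $[f\le t]\ne\emptyset$, and
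$$f\in\mathcal F\iff r_f(t)>0\ \ \forall t>\inf f\iff l_f(t)>0\ \ \forall t>\inf f.$$

Lemma 2.2 supplies a substitute for nearest points.

**Lemma 3.2** Let $C$ be a nonempty closed convex subset of a Banach space $X$, let $x\in X$ and let $0<\beta<1$. Then some $y\in C$ satisfies
$$d(x-y,\mathcal C(C,y))\ge\frac{1-\beta}{1+\beta}\,\|x-y\|.$$

*Proof.* Take $y\in K_\beta(h)$ for $h:=\|x-\cdot\|+\iota_C$. Then $y\in C$; put $u:=x-y$. Given $v\in\operatorname{cone}(C-y)$, choose $0<s\le1$ with $y+sv\in C$. Then
$$\|u\|\le\|u-sv\|+\beta s\|v\|\le(1-s)\|u\|+s\|u-v\|+\beta s\big(\|u\|+\|u-v\|\big),$$
so $(1-\beta)\|u\|\le(1+\beta)\|u-v\|$. □

*Proof of Theorem 3.1.* Let $C:=[f\le t]$ and $0<a:=f(x)-t<\infty$. Take $y$ from Lemma 3.2 and put $\delta:=d(x-y,\mathcal C(C,y))>0$. If $b:=t-f(w)>0$, convexity gives $(bx+aw)/(a+b)\in C$. Hence $(x-y)+\frac ab(w-y)\in\mathcal C(C,y)$, and so $\delta\le\frac ab\|w-y\|$. Therefore
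$$t\le f(w)+\frac a\delta\|w-y\|\qquad\forall w\in X,$$
the case $f(w)\ge t$ being trivial. Taking $w=y$ shows that $f(y)=t$, so $y\in K_{a/\delta}(f)$. By (2),
$$r_f(t)\le \frac a\delta\le\frac{1+\beta}{1-\beta}\cdot\frac{f(x)-t}{d_C(x)}.$$
Letting $\beta\downarrow0$ and taking the infimum over $x$ gives $r_f(t)\le l_f(t)$.

If $f\in\mathcal F$ and $t>\inf f$, then $r_f(t)>0$ by the definition of $\mathcal F$, and this implies $l_f(t)>0$. Finally, suppose that $l_f(t)>0$ for all $t>\inf f$, and fix such a $t$. If $f(x)>t$ and $x^*\in\partial f(x)$, the subgradient inequality gives $f(x)-t\le\|x^*\|\,d(x,[f\le t])$, so $\|x^*\|\ge l_f(t)$. Thus $d(0,\partial f(x_n))\to0$ forces $f(x_n)\le t$ for large $n$. Hence $f\in\mathcal F$. □

Lemma 3.2 is a form of the approximate projection theorem; see Ng and Yang [16] and Li, Ng and Zheng [15]. The finite-dimensional theory originates in [1]. It is known that the comparison of $r_f$ and $l_f$ does not require reflexivity; see [2] and [14, Section 3].

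## 4 Global error bounds for a convex inequality

For $g\in\Gamma(X)$ with $C:=[g\le0]\ne\emptyset$, a global error bound $d_C\le c\max(g,0)$ holds for some $c>0$ exactly when $l_g(0)>0$. Write $D_\eta:=[g\le-\eta]$. The asymptotic function of $g$ is $g_\infty(u):=\sup_{s>0}s^{-1}(g(x+su)-g(x))$, where $x$ is any point of $\operatorname{dom}g$. The next result contains [20, Th. 4.1].

**Theorem 4.1** Let $g\in\Gamma(X)$ and $C:=[g\le0]\neq\emptyset$. Consider the conditions

(i) $g_\infty(u)<0$ for some $u\in X$;

(ii) $\sup_{x\in C}d(x,D_\eta)<\infty$ for some $\eta>0$;

(iii) $\sup_{x\in[g=0]}d(x,D_\eta)<\infty$ for some $\eta>0$;

(iv) $\displaystyle\inf_{\eta>0}\sup_{x\in[g=0]}\inf_{w\in D_\eta}\frac{\|x-w\|}{-g(w)}=\inf_{\eta>0}\sup_{x\in[g=0]}\frac{d(x,D_\eta)}{\eta}<\infty$;

(v) $\inf g<0$ and $r_g(0)>0$;

(vi) $l_g(0)>0$.

In every normed space, (i) ⇒ (ii) ⇒ (iii) ⇔ (iv) ⇒ (v) and (ii) ⇒ (vi). The implication (iii) ⇒ (ii) holds when $g$ is nonconstant on $\operatorname{dom}g$ and $C\subset\operatorname{int}(\operatorname{dom}g)$.

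In a Banach space, (v) ⇒ (vi). If in addition $g$ is nonconstant, $[g=0]\subset\operatorname{int}(\operatorname{dom}g)$, and $g$ is Gâteaux differentiable on $[g=0]$, then $l_g(0)=r_g(0)$ and (vi) ⇒ (v).

*Proof.* Convexity along the segment $[x,w]$ gives
$$d(x,[g\le t])\le\frac{g(x)-t}{g(x)-s}\,\|x-w\|\qquad\text{if }g(w)\le s\le t<g(x)<\infty.\tag{6}$$
When (ii) or (iii) is assumed, $M>0$ denotes a finite upper bound for the supremum in it.

(i) ⇒ (ii) ⇒ (iii). For $\eta:=-g_\infty(u)$ we have $C+u\subset D_\eta$. Also $[g=0]\subset C$.

(iii) ⇔ (iv). If $g(x)=0$ and $w\in D_\eta$, then (6) gives
$$\frac{d(x,D_\eta)}\eta\le\frac{\|x-w\|}{-g(w)}\le\frac{\|x-w\|}\eta.$$
Taking the infimum over $w$ shows that the equality in (iv) always holds. The finiteness assertion is (iii).

(iii) ⇒ (v). If $[g=0]=\emptyset$, then $\inf g<0$ and $r_g(0)=\infty$. Otherwise $D_\eta\ne\emptyset$, so $\inf g<0$. For $g(x)=0$ and $x^*\in\partial g(x)$, the subgradient inequality gives $\eta\le\|x^*\|\,d(x,D_\eta)$. Hence $r_g(0)\ge\eta/M$.

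(ii) ⇒ (vi). For $0<a:=g(x)<\infty$, (6) gives
$$(a+\eta)d_C(x)\le a\,d(x,D_\eta)\le a\,(d_C(x)+M).$$
Hence $l_g(0)\ge\eta/M$.

(iii) ⇒ (ii) under the stated assumptions. Let $w\in C$ and $g(x)>g(w)$. Then $g$ tends to $\infty$ along the ray from $w$ through $x$, so this ray meets $C$ in a segment $[w,y]$. The restriction of $g$ to the line is finite near $y$, hence continuous at $y$, and so $g(y)=0$. Such a pair $w,x$ exists because $g$ is nonconstant on its domain. Thus $[g=0]\ne\emptyset$, and $D_\eta\neq\emptyset$ by (iii). Now take $w\in D_\eta$ and any $x\in C\setminus D_\eta$. Then $x\in[w,y]$, and convexity of the distance function gives $d(x,D_\eta)\le d(y,D_\eta)\le M$.

From now on $X$ is complete. Theorem 3.1 gives $r_g(0)\le l_g(0)$, so (v) ⇒ (vi).

Under the differentiability assumptions, let $g(y)=0$ and $y^*:=\nabla g(y)$, so that $\partial g(y)=\{y^*\}$. We show that $l_g(0)\le\|y^*\|$.

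If $y^*\ne0$, choose $u$ with $\langle u,y^*\rangle=1$. Since $y^*\in N(C,y)$, we have $d_C(y+su)\ge s/\|y^*\|$ for $s>0$. Hence $l_g(0)\le\|y^*\|\,g(y+su)/s$, and the right side tends to $\|y^*\|$ as $s\downarrow0$.

If $y^*=0$, then $C=[g=0]=\operatorname{argmin}g$, and $\nabla g$ vanishes on $C$. As $g$ is nonconstant, $C\ne X$, so Lemma 3.2 gives $\bar x\in C$ with $\mathcal C(C,\bar x)\ne X$. Thus condition (ix) of Theorem 2.1 fails for $g$, whatever $\alpha>0$. So does condition (i) of that theorem, which means that $l_g(0)=0$.

Therefore $l_g(0)=r_g(0)$. If this number is positive, no point of $[g=0]$ minimizes $g$. Since $C\neq\emptyset$, it follows that $\inf g<0$, and (v) holds. □

Inequality (6) is the segment argument of Robinson [17]. As recorded in [20], the sufficiency of (i) and (ii) for an error bound goes back to Deng [6, 7], and the remaining implications for finite convex functions on $\mathbb R^n$ to Klatte and Li [13].
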